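# A Short Proof that Polar Codes Achieve the Symmetric Capacity under List Decoding

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Li, Xing, and Shen proved that polar codes achieve the symmetric capacity of every binary-input discrete memoryless channel under successive cancellation list decoding. We give a short proof that makes no analysis of which paths are pruned. It follows the amount by which the correct path outweighs all its possible competitors together. This shows that the error probability, averaged over messages and frozen bits, is at most the sum of the Bhattacharyya parameters of the information set, for every list size. On symmetric channels the same bound holds for each message and each choice of frozen bits. We also recover their theorem on precoded polar codes, and show that on symmetric channels the precoder need only have rate tending to one.**

## I. INTRODUCTION AND PRELIMINARIES

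Let $W:\mathcal X\to\mathcal Y$ be a binary-input discrete memoryless channel (B-DMC), with $\mathcal X=\{0,1\}$ and $\mathcal Y$ finite. Its symmetric capacity $I(W)$ is the mutual information, in bits, between a uniform input and the output. Its Bhattacharyya parameter is

$$Z(W)\triangleq\sum_{y\in\mathcal Y}\sqrt{W(y|0)W(y|1)}.$$

For a word $m$, we write $m_1^i$ for its prefix of length $i$ and $m_{\mathcal A}$ for its restriction to an index set $\mathcal A$. The word $v$ followed by the symbol $b$ is $vb$, and the empty word is $\varnothing$. We put $x^+\triangleq\max\{x,0\}$.

For $N=2^n$, let $G_N\triangleq B_N\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$ over the binary field, where $B_N$ is the bit-reversal matrix. Arıkan [1] introduced the channels

$$W_N(y|m)\triangleq\prod_{j=1}^N W\big(y_j\,|\,(mG_N)_j\big),\qquad W_N^{(i)}(y,v|b)\triangleq\frac1{2^{N-1}}\sum_{m:\,m_1^i=vb}W_N(y|m),$$

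where $y\in\mathcal Y^N$, $m\in\mathcal X^N$, $v\in\mathcal X^{i-1}$, and $b\in\mathcal X$.

*Definition 1*: Fix an information set $\mathcal A\subseteq\{1,\dots,N\}$ and a frozen vector $u_{\mathcal A^c}$. The messages of the corresponding $G_N$-coset code are the words $m\in\mathcal X^N$ with $m_{\mathcal A^c}=u_{\mathcal A^c}$, and $m$ is sent as $mG_N$. We call $\mathcal A$ a polar set, and the code a polar code, if $\mathcal A$ indexes the $|\mathcal A|$ smallest of the numbers $Z(W_N^{(i)})$.

The only outside result used in Sections II–IV is the following one on the rate of polarization. It does not involve a decoder.

*Theorem 1* [1], [2]: Let $W$ be a B-DMC, $0\le R<I(W)$, and $\beta<\frac12$. For all large $N$, at least $NR$ indices $i$ satisfy $Z(W_N^{(i)})\le 2^{-N^\beta}$.

Apply this with an exponent $\beta'$ such that $\max\{\beta,0\}<\beta'<\frac12$. For large $N$, a polar set of size $\lfloor NR\rfloor$ then satisfies

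$$\sum_{i\in\mathcal A}Z(W_N^{(i)})\le N2^{-N^{\beta'}}\le 2^{-N^\beta}.\tag{1}$$

Arıkan bounded the error probability of successive cancellation (SC) decoding, averaged over the frozen vector, by the left side of (1). The successive cancellation list (SCL) decoder of Tal and Vardy [3] keeps $L$ paths instead of one. It can discard the path that the SC decoder follows, so Arıkan's bound does not transfer automatically. Two earlier analyses bear directly on this problem.

*Approach 1* [4]: Li, Xing, and Shen proved the coding theorem for SCL decoding in two stages. They first bound the probability that the correct path leaves the list. To do so, they sort the paths by their number of surviving children and charge those with none to those with two. They then treat the final selection by intersecting the decoding regions for list sizes $1$ and $L$. The resulting bound is $2\sum_{i\in\mathcal A}Z(W_N^{(i)})$. For symmetric channels and a fixed frozen vector, a further recursion over all the lists that ties can produce gives $2L\sum_{i\in\mathcal A}Z(W_N^{(i)})$.

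*Approach 2* [5]: Coşkun and Pfister studied the list size needed on symmetric channels. They count the paths that are at least as likely as the correct one at a given step. They bound the mean logarithm of this count by a conditional entropy, and bound that entropy by $\sum_{i\in\mathcal A}(1-I(W_N^{(i)}))$ [5, Theorem 1 and (8)]. A coding theorem can be extracted by adding Markov's inequality, a union bound over the steps, and an inequality between $I$ and $Z$. This route loses a factor of order $N$.

Other analyses [6], [7] give lower bounds and approximations for the SCL error probability at finite length.

Two features of our proof already occur in [5]. The correct path is compared with every path allowed by the frozen bits seen so far, and one tracks a quantity that can worsen only at information positions. Our contribution is a choice of that quantity that is linear in the path metrics. It obeys two one-line identities and controls all the steps at once. Pruning, final selection, and ties are then settled together, with no entropy estimate and no union bound over the steps.

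Section II proves the main theorem of [4]. Sections III and IV deduce the theorems on symmetric channels and precoded codes. Section V treats larger alphabets and compares SCL with SC decoding.

## II. SUCCESSIVE CANCELLATION LIST DECODING

We use the decoder of [3], as formalized in [4, Definition 4].

*Definition 2*: On input $y\in\mathcal Y^N$, the $L$-SCL decoder $\varphi_L$ starts from $\mathcal L_0=\{\varnothing\}$ and performs the following for $i=1,\dots,N$.

1) It forms the candidates $vb$ with $v\in\mathcal L_{i-1}$, where $b=u_i$ if $i\in\mathcal A^c$ and $b$ ranges over $\mathcal X$ if $i\in\mathcal A$.

2) It lets $\mathcal L_i$ consist of the $L$ candidates with the largest metric $W_N^{(i)}(y,v|b)$, or of all candidates if there are at most $L$.

The output is the word $m\in\mathcal L_N$ with the largest $W_N(y|m)$. Ties are resolved by arbitrary fixed orders, which may depend on $y$ and on the step.

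Let $\bar e(N,L,\mathcal A)$ be the error probability averaged over all messages and all frozen vectors. When $\mathcal A$ is a polar set of size $\lfloor NR\rfloor$, denote it by $\bar e(N,R,L)$. The second assertion below is [4, Theorem 5].

*Theorem 2*: For every B-DMC $W$, every $N=2^n$, every $\mathcal A$, and every $L\ge1$,

$$\bar e(N,L,\mathcal A)\le\sum_{i\in\mathcal A}Z(W_N^{(i)}).$$

Consequently, for fixed $0\le R<I(W)$ and $\beta<\frac12$, we have $\bar e(N,R,L)\le2^{-N^\beta}$ for all large $N$, uniformly in $L$.

To average over messages and frozen vectors is to draw $U$ uniformly from $\mathcal X^N$, pass it through $W_N$ to obtain $Y$, and decode with frozen vector $U_{\mathcal A^c}$. For a word $v$ of length $i\le N$, put

$$p(v,y)\triangleq\Pr(U_1^i=v,\ Y=y).$$

For $v\in\mathcal X^{i-1}$ we have

$$p(v,y)=p(v0,y)+p(v1,y),\qquad W_N^{(i)}(y,v|b)=2p(vb,y).\tag{2}$$

Also $W_N(y|m)=2^Np(m,y)$, so the decoder always ranks words by $p$.

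*Definition 3*: A *rival* of a word $v$ is a different word of the same length that agrees with $v$ at its frozen positions. The *lead* of $v$ at $y$ is

$$\Delta(v,y)\triangleq p(v,y)-\sum_{w\text{ rival of }v}p(w,y).$$

The pair $(v,y)$ is *safe* if every prefix of $v$, including $\varnothing$ and $v$, has positive lead at $y$.

This definition refers neither to $L$ nor to the rule for ties.

*Proposition 1*: Run the decoder on $y$ with frozen vector $m_{\mathcal A^c}$. If $(m_1^i,y)$ is safe, then $m_1^i$ is the unique most likely member of $\mathcal L_i$. In particular, $\varphi_L(y)=m$ if $(m,y)$ is safe.

*Proof*: The case $i=0$ is trivial. For $i\ge1$, induction gives $m_1^{i-1}\in\mathcal L_{i-1}$, so $m_1^i$ is a candidate. All other candidates are its rivals. Since its lead is positive, it ranks strictly first. ∎

*Proposition 2*: $\Pr\big((U,Y)\text{ is safe}\big)\ge1-\sum_{i\in\mathcal A}Z(W_N^{(i)})$.

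*Proof*: Let $S_i$ be the sum of $\Delta(v,y)$ over all safe pairs with $v\in\mathcal X^i$. The empty word has no rivals, so $S_0=1$. Since $\Delta\le p$, we have $S_N\le\Pr((U,Y)\text{ is safe})$. By the definition of safety,

$$S_i=\sum_{\substack{(v,y)\text{ safe}\\ v\in\mathcal X^{i-1}}}\big[\Delta(v0,y)^++\Delta(v1,y)^+\big].\tag{3}$$

Suppose $i\in\mathcal A^c$. The rivals of $vb$ are the words $wb$ with $w$ a rival of $v$. By (2),

$$\Delta(v0,y)+\Delta(v1,y)=\Delta(v,y).\tag{4}$$

Hence $S_i\ge S_{i-1}$.

Suppose $i\in\mathcal A$, and write $\bar b=b\oplus1$. The rivals of $vb$ are $v\bar b$ and both extensions of each rival of $v$. By (2),

$$\Delta(vb,y)=\Delta(v,y)-2p(v\bar b,y)=\Delta(v,y)-W_N^{(i)}(y,v|\bar b).\tag{5}$$

Each bracket in (3) is at least $\max_b\Delta(vb,y)$. Since $\min\{s,t\}\le\sqrt{st}$ for $s,t\ge0$,

$$S_i\ge S_{i-1}-\sum_{y\in\mathcal Y^N,\ v\in\mathcal X^{i-1}}\min_b W_N^{(i)}(y,v|b)\ge S_{i-1}-Z(W_N^{(i)}).$$

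Adding the $N$ inequalities gives $S_N\ge1-\sum_{i\in\mathcal A}Z(W_N^{(i)})$. ∎

*Proof of Theorem 2*: By Proposition 1, the decoder can err only if $(U,Y)$ is not safe. Proposition 2 gives the first assertion, and (1) gives the second. ∎

*Remark*: A positive lead means that the path has conditional probability greater than $\frac12$, given the channel output and the frozen bits so far. Dropping a pair as soon as its lead ceases to be positive is the stopping device from the usual proof of Doob's maximal inequality [8]. This is why no union bound over the steps is needed.

## III. SYMMETRIC CHANNELS

The channel $W$ is symmetric if some involution $\sigma$ of $\mathcal Y$ satisfies $W(y|1)=W(\sigma y|0)$ for all $y\in\mathcal Y$. The next theorem contains [4, Theorem 6]. It bounds the maximum error probability rather than the average, and the bound does not grow with $L$.

*Theorem 3*: Let $W$ be a symmetric B-DMC. For every $N=2^n$, every $\mathcal A$, every $L\ge1$, and every frozen vector, each message has error probability at most $\sum_{i\in\mathcal A}Z(W_N^{(i)})$ under $L$-SCL decoding. For polar sets of size $\lfloor NR\rfloor$, with $0\le R<I(W)$ and $\beta<\frac12$ fixed, this is at most $2^{-N^\beta}$ for all large $N$.

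*Proof*: We use the channel symmetry as in [1]. For $a\in\mathcal X^N$, let $\sigma_a$ be the permutation of $\mathcal Y^N$ that applies $\sigma$ at the positions where $aG_N$ has a one. Then

$$W_N(\sigma_ay\,|\,m\oplus a)=W_N(y|m),$$

and so $p(v\oplus a_1^i,\sigma_ay)=p(v,y)$ for $v\in\mathcal X^i$. Adding $a_1^i$ maps the rivals of $v$ bijectively onto those of $v\oplus a_1^i$. Thus $(m,y)$ is safe if and only if $(m\oplus a,\sigma_ay)$ is safe.

It follows that $\Pr((U,Y)\text{ is not safe}\mid U=m)$ is the same for all $m\in\mathcal X^N$. It therefore equals the unconditional probability. Now apply Propositions 1 and 2, and then (1). ∎

*Remark*: The first bound can hold with equality. Take an erasure channel with $N=1$ and $\mathcal A=\{1\}$. The message that loses the tie has error probability $Z(W)$.

## IV. PRECODED POLAR CODES

Let $K=|\mathcal A|$ and $k\le K$. The following codes were introduced in [4] to generalize the cyclic redundancy check construction of [3].

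*Definition 4*: A permutation $\pi$ of $\mathcal X^K$ defines a $k$-to-$K$ precoder. A message $s\in\mathcal X^k$ is sent as $m(s)G_N$, where

$$m(s)_{\mathcal A}=\pi(s,0,\dots,0),\qquad m(s)_{\mathcal A^c}=u_{\mathcal A^c}.$$

The rate is $k/N$. The decoder computes $\mathcal L_N$, selects its most likely member of the form $m(s)$, and returns $s$. Ties are resolved as in the final selection of $\varphi_L$. If $\mathcal L_N$ has no such member, one of three strategies applies.

i) Failure ($\varphi_F$): declare an error.

ii) Non-failure ($\varphi_{NF}$): return the first $k$ bits of $\pi^{-1}(\varphi_L(y)_{\mathcal A})$.

iii) Retransmission ($\varphi_R$): request the block again. As in [4], the error probability is then conditional on no request being made. We take it to be $1$ if a request is certain.

Write $e_s(\varphi)$ for the error probability of a message $s$ under a decoder $\varphi$. The next theorem contains [4, Theorem 7]. Its part (c) removes the condition on $K-k$ imposed there for symmetric channels.

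*Theorem 4*: Let $W$ be a B-DMC and $L\ge1$.

(a) Every message $s$ of a precoded code satisfies

$$\max\{e_s(\varphi_{NF}),\,e_s(\varphi_R)\}\le e_s(\varphi_F)\le e_{m(s)}(\varphi_L).$$

Now fix $0<R<I(W)$. Take polar sets of size $K=\lfloor NR\rfloor$ and any precoders with $k/K\to1$, so that $k/N\to R$. The following hold under each of the three strategies.

(b) If $N^\beta-K+k\to\infty$ for some $\beta<\frac12$, then the average error probability tends to zero for suitable frozen vectors.

(c) If $W$ is symmetric and $\beta<\frac12$, then for arbitrary frozen vectors the maximum error probability is at most $2^{-N^\beta}$ for all large $N$.

*Proof*: Parts (a) and (b) follow by the short argument of [4], which we include for completeness.

If $m(s)$ ranks first in $\mathcal L_N$, it ranks first in every subset containing it. Hence $\varphi_F$ is correct whenever $\varphi_L$ is. Also, $\varphi_{NF}$ is correct whenever $\varphi_F$ is. Retransmission divides the success probability of $\varphi_F$ by the probability that no request is made, and if the latter is zero then both error probabilities are $1$. This proves (a).

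For (b), use Theorem 2 to choose, for large $N$, a frozen vector whose $2^K$ messages satisfy $\sum_m e_m(\varphi_L)\le2^{K-N^\beta}$. The words $m(s)$ are distinct. By (a), the average error probability of the precoded code is at most $2^{K-k-N^\beta}$, which tends to zero.

Part (c) follows from (a) and Theorem 3. ∎

## V. SOME EXTENSIONS AND CONCLUSION

Proposition 1 needs only that a strictly best candidate is never discarded. Theorems 2–4 therefore hold for any list sizes $L_1,\dots,L_N\ge1$ that vary from step to step. The corresponding extension in [4] requires the sizes to be nondecreasing.

The argument also gives a direct comparison with SC decoding, which is the case $L=1$. Let $\mathcal X$ now be any finite alphabet, and let $W_N:\mathcal X^N\to\mathcal Y^N$ be any channel. Define $p$ from a uniform input as before, and let the decoder of Definition 2 rank its candidates by $p$.

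*Theorem 5*: In this setting, for every $\mathcal A$ and every $L\ge1$, the error probabilities averaged over messages and frozen vectors satisfy

$$\bar e(N,L,\mathcal A)\le2\,\bar e(N,1,\mathcal A).$$

*Proof*: Definition 3 and Proposition 1 are unchanged, and (3) and (4) hold with sums over all $b\in\mathcal X$. Thus $S_i\ge S_{i-1}$ for $i\in\mathcal A^c$. For $i\in\mathcal A$, identity (5) becomes

$$\Delta(vb,y)=\Delta(v,y)-2\sum_{c\ne b}p(vc,y).$$

Choose $b=h(v,y)$, the symbol that the SC decoder appends to $v$ on input $y$. Then

$$S_{i-1}-S_i\le2\Pr\big((U_1^{i-1},Y)\text{ is safe and }U_i\ne h(U_1^{i-1},Y)\big).$$

By Proposition 1 with $L=1$, the event on the right implies that the first error of the SC decoder occurs at step $i$. These events are disjoint for different $i$, so

$$\bar e(N,L,\mathcal A)\le1-S_N\le2\,\bar e(N,1,\mathcal A).\qquad∎$$

*Remark*: Let $W$ be a discrete memoryless channel with input alphabet $\mathbb F_q$, and measure $I(W)$ in base $q$. Let $G$ be an $l\times l$ matrix that polarizes all such channels and has exponent $E(G)$, and put $N=l^n$. For $0\le R<I(W)$ and $\beta<E(G)$, the results of Mori and Tanaka [9] provide information sets of size $\lfloor NR\rfloor$ with $\bar e(N,1,\mathcal A)\le2^{-N^\beta}$ for all large $N$. Applying this with a larger $\beta$ absorbs the factor $2$ in Theorem 5. The same bound therefore holds under $L$-SCL decoding for some frozen vector, which is [4, Theorem 8].

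*Remark*: The order between the SC and SCL error probabilities is left undecided in [4]. Theorem 5 shows that a list costs at most a factor of two on average over the frozen vector. We do not claim that this factor can be replaced by one.

In conclusion, the coding theorem for SCL decoding follows from the rate of polarization and the identities (4) and (5). A frozen position does not reduce the total lead, and an information position reduces it by at most its Bhattacharyya parameter. For polar codes at rates below $I(W)$, with uniformly random frozen bits, the correct path thus ranks first at every step with high probability, whatever the list size.
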